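# Sharp Smoothness Conditions and Eigenvalue Bounds for the Sparse and Symmetric Least-Change Secant Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steihaug proved that inexact quasi-Newton methods with the sparse and symmetric secant update, computed by one or more preconditioned conjugate gradient (PCG) iterations, converge locally when the Hessian is Hölder continuous. We determine how much smoothness is needed. Suppose that the Hessian is nonsingular at a stationary point and has modulus of continuity $\omega$ there, and that the relative residual of each step is at most $\vartheta(\|\nabla f\|)$. Here $\omega$ and $\vartheta$ are continuous, nondecreasing and bounded by a constant less than one. For every nondiagonal sparsity structure and every fixed number of PCG iterations, the method with full steps is locally convergent for all such functions if and only if

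$$\int_0^1\frac{\omega(t)^2}{t\,\log\bigl(1/\max\{\omega(t),\vartheta(t)\}\bigr)}\,dt<\infty .$$

The convergence is then Q-superlinear if the relative residuals tend to zero. We also show that the worst-case condition number of the preconditioned update equation is exactly $1+\rho$, where $\rho$ is the largest spectral radius of an induced bipartite subgraph of the sparsity graph. No diagonal preconditioner has a better worst case.

## 1. Introduction

Consider the problem of finding a stationary point $x_*$ of a twice continuously differentiable function $f:\mathbf R^n\to\mathbf R$ whose Hessian $H(x)$ is sparse. Let $K$ be a symmetric set of index pairs that contains every $(i,i)$. A matrix has *structure* $K$ if its entries outside $K$ vanish. We assume that $H(x)$ has this structure for all $x$, and we let $Z$ be the operator that sets the entries outside $K$ to zero. Vectors carry the Euclidean inner product $(\cdot,\cdot)$ and norm, and matrices carry the spectral norm or the Frobenius norm $\|\cdot\|_F$.

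With $g_k=\nabla f(x_k)$, the inexact quasi-Newton method of Steihaug [11] is the following.

> Given $x_0$ and a symmetric $B_0$ with structure $K$
>
> FOR $k=0,1,\dots$ WHILE $g_k\ne0$ DO
>
> - Choose any $s_k$ whose residual $r_k=B_ks_k+g_k$ satisfies (1.1)
> - Set $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$
> - Choose $u_k$ and set $B_{k+1}=B_k+Z(u_ks_k^T+s_ku_k^T)$.

We write the residual test as

$$\theta_k\equiv\frac{\|r_k\|}{\|g_k\|}\le\vartheta(\|g_k\|).\tag{1.1}$$

The choice $\vartheta=0$ gives exact steps. A constant $\vartheta$ admits every forcing sequence, in the sense of [5], that is bounded by this constant. The least-change update of Marwil [8] and Toint [13] is obtained when $u_k$ solves a certain linear system $Gu=b$. Steihaug [11] replaces the solution by a PCG iterate. He proves that the preconditioned condition number is at most the largest number $m$ of entries in a row of $K$. He also proves that one PCG iteration per update gives local convergence, superlinear if $\theta_k\to0$, provided that $H$ is Hölder continuous at $x_*$. We obtain the sharp forms of both results.

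We replace the Hölder condition by

$$\|H(x)-H(x_*)\|_F\le\omega(\|x-x_*\|).\tag{1.2}$$

Throughout, $\omega$ and $\vartheta$ are nonnegative, continuous and nondecreasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. We assume that $\vartheta\le\theta<1$ and $\sup\omega<1$. The last assumption can be met by truncating $\omega$ and shrinking the neighborhood of $x_*$. Put

$$\mu=\max\{\omega,\vartheta\},\qquad F(t)=\frac{\omega(t)^2}{\log(1/\mu(t))},\qquad J(\omega,\vartheta)=\int_0^1F(t)\,\frac{dt}{t},\tag{1.3}$$

with $F(0)=0$. The function $F$ is continuous and nondecreasing.

Our main result is that $J(\omega,\vartheta)<\infty$ is the exact condition for local convergence. If it holds and $H(x_*)$ is nonsingular, then the conclusions of [11] remain true for one or more PCG iterations. If it fails, $K$ is not diagonal and the number of PCG iterations is fixed, then some strongly convex function satisfying (1.2) has runs that break down. These runs start arbitrarily close to $x_*$, with $B_0$ equal to the true Hessian. In particular, continuity of the Hessian is not enough, although it is enough for Newton's method.

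Hölder or Lipschitz continuity is assumed in the classical theory of Broyden, Dennis and Moré [3], and Lipschitz continuity in the recent analysis of Jiang and Mokhtari [7], which covers sparse approximations. Steihaug [12] treats another family of truncated sparse updates. For BFGS, Byrd and Nocedal [4] require summable secant errors. The weakest smoothness assumption that we know of in the literature on local attraction is that of Nguyen Thai An [1, Theorem 3.2]. He shows that the square-Dini condition $\int_0^1\omega(t)^2t^{-1}dt<\infty$ is sufficient for a safeguarded BFGS method, and he does not claim necessity. For the updates studied here, this condition is the exact one when $\vartheta$ is a positive constant, and a strictly weaker condition is the exact one when $\vartheta=0$.

Section 2 contains the properties of the updates that we need and the sharp eigenvalue bound. Section 3 proves that $J<\infty$ is sufficient, and Section 4 proves that it is necessary.

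## 2. Basic Properties of the Updates

We drop the iteration index. Let $s\neq0$, $y=\nabla f(x+s)-\nabla f(x)$ and $M=\int_0^1H(x+ts)\,dt$, so that $Ms=y$. Following [11], define

$$b=y-Bs,\qquad D=\operatorname{diag}\Bigl(\sum_{j:(i,j)\in K}s_j^2\Bigr),\qquad G=D+Z(ss^T),$$

$$B(u)=B+Z(us^T+su^T),\qquad q(u)=\tfrac12(u,Gu)-(b,u).$$

The secant equation $B(u)s=y$ is equivalent to $Gu=b$. If $D_{ii}=0$, then $b_i$ and the $i$th row of $G$ vanish.

The PCG method is the conjugate gradient method for $Gu=b$, started at $u^0=0$ and preconditioned by the pseudoinverse $D^+$. It stops early if it finds the solution. Its $\ell$th iterate $u^\ell$ minimizes $q$ on the span of $(D^+G)^jD^+b$, $0\le j<\ell$; see [2], [11].

We begin with a variant of [11, Lemma 2.1]. The Frobenius inner product is written $\langle\cdot,\cdot\rangle$.

**LEMMA 2.1.** *Let $\Delta=B(u)-B$. For every $n\times n$ matrix $A$,*

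$$\|B(u)-A\|_F^2=\|B-A\|_F^2+4q(u)+2\langle M-A,\Delta\rangle.\tag{2.1}$$

*If $(u,Gu)=(b,u)$, then*

$$\|B(u)-A\|_F^2\le\|B-A\|_F^2+2q(u)+2\|M-A\|_F^2.\tag{2.2}$$

*Proof.* Summing over $K$ gives $\|\Delta\|_F^2=2(u,Gu)$. Since $B-M$ is symmetric with structure $K$, we have $\langle B-M,\Delta\rangle=2(u,(B-M)s)=-2(b,u)$. Expanding $\|(B-A)+\Delta\|_F^2$ now gives (2.1). If $(u,Gu)=(b,u)$, then $\|\Delta\|_F^2=-4q(u)$. Hence

$$2\langle M-A,\Delta\rangle\le2\|M-A\|_F^2+\tfrac12\|\Delta\|_F^2=2\|M-A\|_F^2-2q(u).$$

Q.E.D.

The error of the secant matrix $M$ enters (2.2) only through its square. This is the first of two gains over the bounded deterioration estimate of [11].

We turn to the eigenvalues. The *graph of $K$* has vertices $1,\dots,n$ and an edge $ij$ for each unordered pair with $i\ne j$ and $(i,j)\in K$. Let $\rho=\rho(K)$ be the largest spectral radius of the adjacency matrix of an induced bipartite subgraph. Thus $\rho=0$ if $K$ is diagonal, and $\rho\ge1$ otherwise.

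**THEOREM 2.2.** *For all $s,d\in\mathbf R^n$,*

$$\frac{2}{1+\rho}\,(d,Dd)\le(d,Gd)\le2\,(d,Dd).\tag{2.3}$$

*For each $K$ there is an $s\neq0$ for which both bounds are attained by vectors with $(d,Dd)>0$. For this $s$, if $W$ is diagonal, $c_1,c_2>0$, and $c_1(d,Wd)\le(d,Gd)\le c_2(d,Wd)$ for all $d$, then $c_2/c_1\ge1+\rho$.*

*Proof.* With sums over the edges $ij$, we have

$$(d,Dd)=\sum_is_i^2d_i^2+\sum_{ij}(d_i^2s_j^2+d_j^2s_i^2),\qquad (d,Z(ss^T)d)=\sum_is_i^2d_i^2+2\sum_{ij}s_id_is_jd_j.\tag{2.4}$$

The difference of these expressions is $\sum_{ij}(d_is_j-d_js_i)^2$. This gives the upper bound, as in [11]. If $K$ is diagonal, then $G=2D$, so for the lower bound we may assume $\rho\ge1$.

Put $z_i=|s_id_i|$, and divide the vertices into two classes according as $s_id_i\ge0$ or $s_id_i<0$. Let $\mathcal E_0$ be the set of edges inside a class and $\mathcal E_1$ the set of edges between the classes. Using (2.4) and $d_i^2s_j^2+d_j^2s_i^2\ge2z_iz_j$, we get

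$$(1+\rho)(d,Gd)-2(d,Dd)=(\rho-1)(d,Dd)+(1+\rho)(d,Z(ss^T)d)\ge2P(z),$$

where

$$P(z)=\rho\Bigl(\sum_iz_i^2+2\sum_{ij\in\mathcal E_0}z_iz_j\Bigr)-2\sum_{ij\in\mathcal E_1}z_iz_j.$$

We show that $P(z)\ge0$ for all $z\ge0$ by the weight-shifting argument of Motzkin and Straus [10]. Suppose that $ij\in\mathcal E_0$ and $z_i,z_j>0$. The terms of $P$ that are quadratic in $(z_i,z_j)$ add up to $\rho(z_i+z_j)^2$. Hence $P$ is affine on the segment where $z_i+z_j$ and all other components are fixed. We may therefore move all of the weight $z_i+z_j$ to one of the two vertices without increasing $P$.

Each such move shrinks the support of $z$. After finitely many moves the support contains no edge of $\mathcal E_0$, so it induces a bipartite subgraph. If $A$ is the adjacency matrix of this subgraph, then $P(z)=\rho(z,z)-(z,Az)\ge0$. This proves (2.3).

Now take an induced bipartite subgraph with spectral radius $\rho$, and a nonnegative unit eigenvector $z$ for $\rho$, extended by zero to the other vertices. Let $s_i=\sqrt{z_i}$, and let $d$ be obtained from $s$ by changing the signs on one side of the bipartition. By (2.4),

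$$(d,Dd)=(s,Ds)=1+\rho,\qquad(d,Gd)=2,\qquad(s,Gs)=2(1+\rho).$$

Thus $d$ attains the lower bound and $s$ attains the upper bound. Finally, $(d,Wd)=(s,Ws)$ for every diagonal $W$, which forces $c_2/c_1\ge1+\rho$. Q.E.D.

The last step is the sign-change argument familiar from the work of Forsythe and Straus [6] on diagonal scaling. It shows that $D$ has the best worst case among diagonal preconditioners, even among those that depend on $s$.

The spectral radius of a graph is at most its largest degree, so $1+\rho\le m$, and (2.3) contains [11, Theorem 2.3]. The gain can be arbitrarily large. Suppose that the neighbors of each vertex can be covered by $p$ cliques. A bipartite subgraph that is induced contains no three mutually adjacent vertices, so its degrees are at most $p$, and $\rho\le p$. This applies whenever $K$ is a union of dense element blocks and each variable belongs to at most $p$ of them, whatever their sizes. For a full band we can take $p=2$, so *the condition number is at most $3$ for every bandwidth*. For the arrowhead structure, $m=n$ and $1+\rho=1+\sqrt{n-1}$.

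If $G\bar u=b$, then $\|B(u)-B(\bar u)\|_F^2=2(u-\bar u,G(u-\bar u))$. The standard conjugate gradient estimate [2] therefore gives

$$\|B(u^\ell)-B(\bar u)\|_F\le2\left(\frac{\sqrt{1+\rho}-1}{\sqrt{1+\rho}+1}\right)^{\ell}\|B-B(\bar u)\|_F.$$

The convergence analysis uses two properties of $u$:

$$(u,Gu)=(b,u),\tag{2.5}$$

$$q(u)\le-\beta\,\frac{(b,b)}{(s,s)}\quad\text{for a fixed }\beta>0.\tag{2.6}$$

Every PCG iterate satisfies (2.5), because it minimizes $q$ on a subspace. Condition (2.6) is that of [11], where it is verified with $\beta=1/4$ for $\ell\ge1$. Indeed, for $b\ne0$ the upper bound in (2.3) and the inequality $D_{ii}\le(s,s)$ give

$$q(u^\ell)\le q(u^1)=-\frac{(b,D^+b)^2}{2(D^+b,GD^+b)}\le-\frac14(b,D^+b)\le-\frac14\frac{(b,b)}{(s,s)}.$$

Any other $u$ that satisfies (2.6) can be made to satisfy both conditions by minimizing $q$ over the multiples of $u$.

## 3. Local Convergence Results

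Our second gain comes from the following observation. An iteration can increase the error in $B_k$ only if $B_k$ already predicts $y_k$ to relative accuracy of order $\omega$. Such an iteration reduces the distance to $x_*$ by a factor of order $\mu$, so there cannot be many of them at any one scale. The next lemma makes this count.

**LEMMA 3.1.** *Let $t_0\ge t_1\ge\dots\ge0$ be a finite or infinite sequence, and let $c>0$. Let $S$ be a set of indices $k$ with $t_k>0$ and $t_{k+1}\le\mu(t_k)^ct_k$. Then*

$$\sum_{k\in S}\omega(t_k)^2\le3F(t_0)^{2/3}+\frac2c\int_0^{t_0}F(t)\,\frac{dt}t.$$

*Proof.* Since $\log(1/\mu)\le\log(1/\omega)\le1/\omega$, we have $\omega^2\le F^{2/3}$. If $k\in S$ and $F(t_{k+1})\le F(t_k)/2$, then

$$\omega(t_k)^2\le F(t_k)^{2/3}\le3\bigl(F(t_k)^{2/3}-F(t_{k+1})^{2/3}\bigr).$$

For the other $k\in S$,

$$\int_{t_{k+1}}^{t_k}F(t)\frac{dt}t\ge\frac{F(t_k)}2\,c\log\frac1{\mu(t_k)}=\frac c2\,\omega(t_k)^2.$$

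Summing and using the monotonicity of $F$ gives the result. Q.E.D.

Write $H_*=H(x_*)$ and $\|v\|_*=\|H_*v\|$.

**THEOREM 3.2.** *Let $f$ be twice continuously differentiable and satisfy (1.2) in a neighborhood of $x_*$, where $\nabla f(x_*)=0$ and $H_*$ is nonsingular. Assume that $J(\omega,\vartheta)<\infty$, and let $\theta<r<1$ and $\beta>0$. Then there are $\varepsilon,\delta>0$ with the following property. If*

$$\|x_0-x_*\|_*\le\varepsilon,\qquad\|B_0-H_*\|_F\le\delta,$$

*the steps satisfy (1.1), and the vectors $u_k$ satisfy (2.5) and (2.6), then every $B_k$ is nonsingular and*

$$\|x_{k+1}-x_*\|_*\le r\|x_k-x_*\|_*.\tag{3.1}$$

*Unless the method terminates at $x_*$,*

$$\limsup_{k\to\infty}\frac{\|x_{k+1}-x_*\|_*}{\|x_k-x_*\|_*}\le\limsup_{k\to\infty}\theta_k.\tag{3.2}$$

*In particular, one or more PCG iterations per update give Q-superlinear convergence when $\theta_k\to0$.*

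*Proof.* Put $\gamma=\|H_*^{-1}\|$ and

$$t_k=\max\{2,\gamma\}\|x_k-x_*\|_*,\qquad\omega_k=\omega(t_k),\qquad E_k=B_k-H_*,\qquad z_k=\frac{\|b_k\|}{\|s_k\|}.$$

Choose $\delta$ so that $\theta+16\gamma\delta<r$. Take $\varepsilon$ so small that (1.2) holds on the closed ball of radius $t_0$ about $x_*$ and

$$\theta+16\gamma\delta+2\gamma\omega(t_0)\le r.$$

One further restriction on $\varepsilon$, independent of $k$, is made below. We prove by induction that $\|E_k\|_F\le2\delta$ and that (3.1) holds.

Suppose that $\|E_k\|_F\le2\delta$, that (3.1) holds at all earlier indices, and that $x_k\ne x_*$. Then $\|B_k^{-1}\|\le2\gamma$. Since $\|x_k-x_*\|\le t_k$, the vector $p_k=g_k-H_*(x_k-x_*)$ satisfies $\|p_k\|\le\gamma\omega_k\|x_k-x_*\|_*$, where $\gamma\omega_k<1$. Hence

$$0<\|g_k\|\le(1+\gamma\omega_k)\|x_k-x_*\|_*\le t_k.$$

It follows that $\theta_k\le\vartheta(t_k)$ and $0<\|s_k\|\le4\gamma\|g_k\|\le8\gamma\|x_k-x_*\|_*$. The identity

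$$H_*(x_{k+1}-x_*)=r_k-p_k-E_ks_k$$

then yields

$$\frac{t_{k+1}}{t_k}\le\theta_k+2\gamma\omega_k+8\gamma\frac{\|E_ks_k\|}{\|s_k\|}\le r.\tag{3.3}$$

This is (3.1). The segment from $x_k$ to $x_{k+1}$ thus lies in the ball of radius $t_k$ about $x_*$, so $\|M_k-H_*\|_F\le\omega_k$. Since $E_ks_k=(M_k-H_*)s_k-b_k$, we obtain from (3.3)

$$\frac{t_{k+1}}{t_k}\le\theta_k+10\gamma\omega_k+8\gamma z_k.\tag{3.4}$$

By (2.2) and (2.6),

$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2-2\beta z_k^2+2\omega_k^2.\tag{3.5}$$

Let $S$ be the set of $j\le k$ with $\beta z_j^2\le2\omega_j^2$. For $j\notin S$, the last two terms of (3.5) add up to at most $-\beta z_j^2$. Therefore

$$\|E_{k+1}\|_F^2+\beta\sum_{j\le k}z_j^2\le\delta^2+2\sum_{j\in S}\omega_j^2.\tag{3.6}$$

Put $C=1+10\gamma+8\gamma\sqrt{2/\beta}$, and choose $c\in(0,1)$ with $r^{1-c}C^c\le1$. For $j\in S$, (3.3) and (3.4) give

$$t_{j+1}/t_j\le\min\{r,C\mu(t_j)\}\le r^{1-c}\bigl(C\mu(t_j)\bigr)^c\le\mu(t_j)^c.$$

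Lemma 3.1 now bounds the last sum in (3.6) by a quantity that does not depend on $k$. Because $J<\infty$, this quantity tends to zero with $t_0$. For small enough $\varepsilon$, the right side of (3.6) is thus at most $4\delta^2$, and the induction is complete.

If the method does not terminate, then (3.6) shows that $z_k\to0$, and (3.1) shows that $\omega_k\to0$. Now (3.2) follows from (3.4). Q.E.D.

The superlinear result of [11, Theorem 3.3] also allows vectors $u_k$ that satisfy (2.6) but not (2.5). The proof above covers these under a stronger condition, which every Hölder modulus still meets.

**COROLLARY 3.3.** *If $J(\sqrt\omega,\vartheta)<\infty$, then the conclusions of Theorem 3.2 hold without (2.5).*

*Proof.* Condition (2.5) was used only to obtain (3.5). Since $q_k(u_k)\le0$, (2.1) with $A=M_k$ gives $\|B_{k+1}-B_k\|_F\le2\|B_k-M_k\|_F$. This is at most $1$ when $\delta$ and $\varepsilon$ are small. Then (2.1) with $A=H_*$ gives

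$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2-4\beta z_k^2+2\omega(t_k).$$

So (3.5) holds with $\sqrt\omega$ in place of $\omega$. So does (1.2), since $\omega\le\sqrt\omega$. The rest of the proof is unchanged. Q.E.D.

## 4. Failure of Local Convergence

We now assume that $J(\omega,\vartheta)=\infty$, and we fix the number $\ell\ge1$ of PCG iterations. We construct cycles of three steps, each of which moves $B_k$ a distance $\eta^2$ toward a singular matrix while using perturbations of the Hessian of size only $O(\eta)$. As in other counterexamples for quasi-Newton methods, such as those of Mascarenhas [9], we prescribe the iterates first and interpolate a function afterwards.

Until the last part of the proof of Theorem 4.4, let $n=2$ and let $K$ be full. Let $e_1,e_2$ be the unit vectors, and put $d(\phi)=(1,\phi)^T$. If $s=\sigma d$ and $b=\sigma c$, where $d=d(\phi)$ and $\sigma\ne0$, then the update adds to $B$ the matrix

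$$\Phi(\phi,c)=wd^T+dw^T,$$

where

$$w=w(\phi,c)=\begin{cases}\dfrac{\|c\|^2}{\|d\|^2\|c\|^2+(d,c)^2}\;c,&\ell=1,\\[2mm] (\|d\|^2I+dd^T)^{-1}c,&\ell\ge2.\end{cases}$$

In both cases $\Phi$ is smooth for $c\ne0$, and $\Phi(\phi,\lambda c)=\lambda\Phi(\phi,c)$ for all real $\lambda$, with $\Phi(\phi,0)=0$. For $0<\tau<1$ put

$$H_a=\begin{pmatrix}1&\tau\\\tau&1-a\end{pmatrix},\qquad H_*=H_0,\qquad h=H_ae_1=(1,\tau)^T,\qquad a_0=1-\tau^2.$$

The matrix $H_a$ is positive definite for $a<a_0$ and singular for $a=a_0$.

Let $B$ range over a compact set of positive definite matrices, and let $|\phi|,|\phi'|\le1$. For small $|\lambda|$, the implicit function theorem gives a solution $v$, near $Bd(\phi')$, of

$$v=\bigl(B+\lambda\Phi(\phi,v)\bigr)d(\phi'),$$

and $v$ is smooth in $(B,\phi,\phi',\lambda)$. With $c=\lambda v$ we have

$$B'=B+\Phi(\phi,c),\qquad c=\lambda B'd(\phi').\tag{4.1}$$

We call this a *transition* from $(B,\phi)$ to $(B',\phi')$ with parameter $\lambda$. The second equation in (4.1) will ensure that the step following an update in the direction $d(\phi)$ can have the direction $d(\phi')$.

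**LEMMA 4.1.** *Let $0<a_1<a_0$. There are $\eta_0,C>0$ with the following property. For $0<\eta\le\eta_0$, $0\le a\le a_1$ and $0\le\zeta\le1$, there are three consecutive transitions $(B_j,\phi_j)\to(B_{j+1},\phi_{j+1})$, $j=0,1,2$, leading from $(H_a,0)$ to $(H_{a+\zeta\eta^2},0)$, such that*

$$\eta\le|\lambda_j|\le3\eta,\qquad|\phi_j|+\|B_j-H_a\|+\|c_j\|\le C\eta.$$

*Proof.* For $\xi=(\xi_0,\xi_1,\xi_2)$ in a bounded set, take $B_0=H_a$ and

$$\phi_0=\phi_3=0,\quad\phi_1=\eta\xi_1,\quad\phi_2=\eta\xi_2,\qquad\lambda_0=\lambda_1=\eta,\quad\lambda_2=-2\eta+\eta^2\xi_0.$$

Put $\Lambda_j=\lambda_0+\dots+\lambda_j$ and $T_0=\Phi(0,h)$. Then $B_{j+1}=H_a+\Lambda_jT_0+O(\eta^2)$, and so

$$v_j=B_{j+1}d(\phi_{j+1})=h+\phi_{j+1}H_ae_2+\Lambda_jT_0e_1+O(\eta^2).$$

Hence

$$\Phi(\phi_j,v_j)=T_0+\phi_jT_1+\phi_{j+1}T_2+\Lambda_jT_3+O(\eta^2),$$

where

$$T_1=\partial_\phi\Phi(0,h),\qquad T_2=\partial_c\Phi(0,h)[H_ae_2],\qquad T_3=\partial_c\Phi(0,h)[T_0e_1].$$

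Multiplying by $\lambda_j$ and summing, we find

$$\eta^{-2}(B_3-B_0)=\xi_0T_0+(\xi_1-2\xi_2)T_1+(\xi_1+\xi_2)T_2+3T_3+O(\eta).\tag{4.2}$$

We claim that $T_0,T_1,T_2$ form a basis of the symmetric $2\times2$ matrices. For $\ell\ge2$ we have $w(0,c)=\operatorname{diag}(\tfrac12,1)c$. For $\ell=1$ we have $w(0,c)=\alpha(c)c$, where $\alpha>0$ is homogeneous of degree zero, so the Jacobian determinant is $\alpha(c)^2$. In both cases $\partial_cw(0,h)$ is nonsingular and $w_2(0,h)>0$.

By homogeneity, $T_0=\partial_c\Phi(0,h)[H_ae_1]$. Since $H_a$ is nonsingular, $T_0$ and $T_2$ span the symmetric matrices whose $(2,2)$ entry is zero. The $(2,2)$ entry of $\Phi$ is $2\phi w_2$, so that of $T_1$ is $2w_2(0,h)\neq0$. This proves the claim.

The left side of (4.2) extends smoothly in $(\eta,\xi,a)$ to $\eta=0$, where it is an invertible affine function of $\xi$. By the implicit function theorem and the compactness of the range of $(a,\zeta)$, for all sufficiently small $\eta$ it takes the value $-\zeta e_2e_2^T$ at some $\xi$, and these $\xi$ are uniformly bounded. The stated estimates follow. Q.E.D.

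The next lemma shows that two more updates lead from a suitable $H_{a_1}$ to a breakdown.

**LEMMA 4.2.** *There are $\tau\in(0,1)$, $a_1\in(0,a_0)$ and $0<\psi_1<\psi_2\le1$ such that the following holds for all sufficiently small $\eta>0$. For $\psi\in[\psi_1,\psi_2]$, take the transition from $(H_{a_1},0)$ to $(B',\psi)$ with parameter $\eta$, and put*

$$c'=(H_*-B')d(\psi),\qquad B''=B'+\Phi(\psi,c').$$

*Then $c'\ne0$, and there is a $\psi_*\in(\psi_1,\psi_2)$ such that $B''$ is positive definite for $\psi_1\le\psi<\psi_*$, while for $\psi=\psi_*$*

$$\|B''s+c'\|>\theta\|c'\|\quad\text{for all }s\in\mathbf R^2.\tag{4.3}$$

*Proof.* Choose $\tau$ with $(1+\tau^2)^{-1/2}>\theta$. The left side of this inequality is the distance from $e_2$ to the line spanned by $h$. For $0\le a\le a_0$ put

$$Y(a,\psi)=H_a+a\psi\,\Phi(\psi,e_2).$$

Since $w(0,e_2)=e_2$, we have $Y(a,\psi)=H_a+a\psi(e_1e_2^T+e_2e_1^T)+O(\psi^2)$. Therefore

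$$\det Y(a,\psi)=a_0-a-2a\tau\psi+O(\psi^2),\qquad Y(a,\psi)e_1=h+O(\psi).$$

Fix $\psi_2>0$ so small that $\det Y(a_0,\psi_2)<0$ and that, for $0\le a\le a_0$ and $0\le\psi\le\psi_2$, the vector $Y(a,\psi)e_1$ has a positive first entry and spans a line at distance greater than $\theta$ from $e_2$. Next fix $a_1\in(0,a_0)$ with $\det Y(a_1,\psi_2)<0$. Since $\det Y(a_1,0)>0$, we can fix $\psi_1\in(0,\psi_2)$ with $\det Y(a_1,\psi_1)>0$.

As $\eta\to0$, we have $c'\to a_1\psi e_2$ and $B''\to Y(a_1,\psi)$, uniformly on $[\psi_1,\psi_2]$. For small $\eta$, therefore, $c'\neq0$, $B''_{11}>0$, and $\det B''$ is positive at $\psi_1$ and negative at $\psi_2$. Let $\psi_*$ be its first zero. At $\psi_*$ the range of $B''$ is spanned by its first column. For small $\eta$ the distance from $c'/\|c'\|$ to this range exceeds $\theta$, which is (4.3). Q.E.D.

We also need a converse to Lemma 3.1. It provides the scales at which the cycles take place.

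**LEMMA 4.3.** *Let $J(\omega,\vartheta)=\infty$, $0<\kappa<1$ and $t_0>0$. There is a sequence of positive numbers $t_i$ such that*

$$t_{i+1}=\bigl(\kappa\mu(t_{i+1})\bigr)^3t_i\quad(i\ge0),\qquad\sum_{i\ge1}\omega(t_i)^2=\infty.$$

*Proof.* Put $\bar\mu=\sup\mu<1$. Given $t_i$, some $t\in(0,t_i]$ satisfies $t\le(\kappa\mu(t))^3t_i$. Otherwise $\omega(t)=O(t^{1/3})$, and $J$ would be finite. Let $t_{i+1}$ be the largest such $t$. It is less than $t_i$ and gives equality, so $t_i\to0$.

Choose $\nu>3$ with $\bar\mu^{\nu-3}\le\kappa^3$. By the maximality of $t_{i+1}$,

$$\mu(t)^\nu\le(\kappa\mu(t))^3\le t/t_i\quad\text{for }t_{i+1}\le t\le t_i.\tag{4.4}$$

Put $J_i=\int_{t_{i+1}}^{t_i}F(t)t^{-1}dt$, so that $\sum J_i=\infty$.

Suppose first that $F(t_{i+1})<F(t_i)/2$. On $[t_{i+1},t_i]$ we have $F(t)\le F(t_i)$ and $F(t)\le\mu(t)^2/\log(1/\bar\mu)$. By (4.4), then, $F(t)\le CF(t_i)^{1/2}(t/t_i)^{1/\nu}$, with $C$ independent of $i$. Hence $J_i\le C\nu F(t_i)^{1/2}$. The numbers $F(t_i)$ decrease geometrically along these indices, so these $J_i$ have a finite sum.

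For every other $i$, (4.4) at $t=t_{i+1}$ gives

$$J_i\le2F(t_{i+1})\log\frac{t_i}{t_{i+1}}\le2\nu\,\omega(t_{i+1})^2.$$

Thus $\sum\omega(t_{i+1})^2=\infty$. Q.E.D.

**THEOREM 4.4.** *Let $K$ be a nondiagonal sparsity structure, let $\ell\ge1$, and assume that $J(\omega,\vartheta)=\infty$. There is a strongly convex $f\in C^2(\mathbf R^n)$ with minimizer $x_*=0$, whose Hessian has structure $K$ and satisfies (1.2) on $\mathbf R^n$, with the following property. For every $\varepsilon,R>0$ there are two runs of the method with $\ell$ PCG iterations per update, each with $\|x_0\|\le\varepsilon$ and $B_0=H(x_0)=H_*$, such that*

*(a) the first run reaches a point $x_k\ne x_*$ at which no step satisfies (1.1);*

*(b) the second run reaches, with $B_0,\dots,B_k$ positive definite, a point $x_k$ at which every step satisfying (1.1) has length greater than $R$.*

*Proof.* Take $\tau,a_1,\psi_1,\psi_2$ from Lemma 4.2. Let $\kappa\in(0,1/32)$ be a small constant, and let $t_0>0$ be arbitrary. Below, $C$ denotes constants that do not depend on $\kappa$, $t_0$, $\psi$ or the indices. We decrease $\kappa$ finitely many times, depending only on these constants and on the range of $\eta$ in Lemmas 4.1 and 4.2.

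*The matrices.* Take $t_i$ from Lemma 4.3, and put

$$\eta_i=\kappa\omega(t_{i+1}),\qquad\vartheta_i=\kappa\vartheta(t_{i+1}).$$

Start from $(B_0,\phi_0)=(H_*,0)$. In cycle $i=0,1,\dots$, use Lemma 4.1 with $\eta=\eta_i$ to replace $H_a$ by $H_{a'}$, where $a'=\min\{a_1,a+\eta_i^2\}$. Since $\sum\eta_i^2=\infty$, we reach $(B_N,\phi_N)=(H_{a_1},0)$ after finitely many cycles.

Append the two updates of Lemma 4.2, with $\eta=\eta_{N/3}$ and with $\psi\in[\psi_1,\psi_*]$ to be chosen later. Thus $B_{N+1}=B'$, $\phi_{N+1}=\psi$, $c_{N+1}=c'$ and $B_{N+2}=B''$.

Write $d_k=d(\phi_k)$ and $i(k)=\lfloor k/3\rfloor$. For $k\le N+1$ we have $1\le\|d_k\|\le2$, and $B_k$ is positive definite with $\|B_k\|,\|B_k^{-1}\|\le C$. Since $(H_a-H_*)e_1=0$, we also have

$$\|(B_k-H_*)d_k+c_k\|\le C\eta_{i(k)},\qquad k\le N.\tag{4.5}$$

*The steps.* Put $s_k=\sigma_kd_k$, where

$$\sigma_0=t_0/\kappa,\qquad\sigma_{k+1}=-\sigma_k\bigl(\lambda_k+\operatorname{sign}(\lambda_k)\vartheta_{i(k)}\bigr),\qquad k\le N.$$

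Then $\kappa\mu(t_{i(k)+1})\le|\sigma_{k+1}/\sigma_k|\le4\kappa$. By the recursion in Lemma 4.3 and induction, $\kappa|\sigma_{3i}|\ge t_i$ and $\kappa|\sigma_k|\ge t_{i(k)+1}$ for $3i,k\le N$. By monotonicity, for $k\le j\le N$,

$$\eta_{i(j)}\le\kappa\,\omega(\kappa|\sigma_k|),\qquad\vartheta_{i(j)}\le\kappa\,\vartheta(\kappa|\sigma_k|).\tag{4.6}$$

Define the points and the intended gradients by

$$x_{N+1}=-H_*^{-1}B_{N+1}s_{N+1},\qquad g_{N+1}=H_*x_{N+1},$$

and by the relations

$$x_{k+1}=x_k+s_k,\qquad g_{k+1}=g_k+B_ks_k+\sigma_kc_k,\qquad0\le k\le N+1.$$

Then $b_k=\sigma_kc_k$, so the method performs exactly the prescribed updates. Moreover,

$$r_{N+1}=0,\qquad g_{N+2}=\sigma_{N+1}c'=H_*x_{N+2}.$$

In particular, $x_{N+1}$ and $x_{N+2}$ are nonzero.

We check the residual test. For $k\le N$, (4.1) gives

$$r_k=g_{k+1}-\sigma_kc_k=r_{k+1}-(\sigma_{k+1}+\lambda_k\sigma_k)B_{k+1}d_{k+1},$$

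and $|\sigma_{k+1}+\lambda_k\sigma_k|=\vartheta_{i(k)}|\sigma_k|$. By (4.6) and the geometric decrease of $|\sigma_k|$,

$$\|r_k\|\le C\kappa\,\vartheta(\kappa|\sigma_k|)\,|\sigma_k|.$$

For small $\kappa$ it follows that

$$\|g_k\|\ge\|B_ks_k\|-\|r_k\|\ge|\sigma_k|/C\ge\kappa|\sigma_k|,$$

and then that $\|r_k\|\le\vartheta(\|g_k\|)\|g_k\|$. So (1.1) holds for all $k\le N+1$.

If we choose $\psi=\psi_*$, then (4.3) shows that no step satisfies (1.1) at $x_{N+2}$. This is a run of type (a).

For type (b), let $\psi$ increase to $\psi_*$. The number $\sigma_{N+1}$ does not depend on $\psi$, and $B''$ and $c'$ are continuous in $\psi$. If steps of length at most $R$ satisfied (1.1) for a sequence of such $\psi$, then a limit point of these steps would contradict (4.3). Hence every $\psi<\psi_*$ close enough to $\psi_*$ gives a run of type (b).

*The function.* Put $p_k=g_k-H_*x_k$. Then $p_{N+1}=p_{N+2}=0$ and

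$$p_{k+1}-p_k=\sigma_k\bigl((B_k-H_*)d_k+c_k\bigr).$$

By (4.5) and (4.6),

$$\|p_k\|\le C\kappa\,\omega(\kappa|\sigma_k|)\,|\sigma_k|,\qquad k\le N.\tag{4.7}$$

We also have $\|x_{k+1}\|\le C\kappa|\sigma_k|$ for $k\le N$, and $\|x_{N+2}\|\le C\kappa|\sigma_N|$. For small $\kappa$, the closed ball of radius $|\sigma_k|/4$ about $x_k=x_{k+1}-s_k$ therefore lies in the annulus

$$|\sigma_k|/2\le\|x\|\le4|\sigma_k|,\qquad k\le N.$$

These annuli are disjoint, and they contain neither $x_{N+1}$ nor $x_{N+2}$.

Let $\chi$ be a fixed smooth function that is supported in the unit ball and equals $1$ near the origin. Put

$$f_k(x)=\chi\Bigl(\frac{4(x-x_k)}{|\sigma_k|}\Bigr)\,(p_k,x-x_k),\qquad k\le N.$$

Then $\nabla f_k(x_k)=p_k$ and $\nabla^2f_k(x_k)=0$. By (4.7), for $j=0,1,2$, the derivatives of $f_k$ of order $j$ are bounded at $x$ by

$$C\kappa\,\omega(\|x\|)\,\|x\|^{2-j}.\tag{4.8}$$

Now carry out the construction infinitely often with the same $\kappa$. Let run number $j$ be of type (a) for odd $j$, and of type (b) with $R=j$ for even $j$. Each time, choose $t_0$ so small that $4\sigma_0$ is less than half the norm of every point of the earlier runs. Let $f$ be $\frac12(x,H_*x)$ plus the sum of all the functions $f_k$ from all the runs.

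The supports of these functions are disjoint and accumulate only at the origin. By (4.8), $f$ is twice continuously differentiable, $\nabla f(0)=0$, $H(0)=H_*$, and

$$\|H(x)-H_*\|_F\le C\kappa\,\omega(\|x\|).$$

For small $\kappa$ this gives (1.2) and strong convexity. Along each run, $\nabla f(x_k)=g_k$ and $H(x_k)=H_*$. This proves the theorem for $n=2$.

*General $K$.* Number the variables so that $(1,2)\in K$. Add to the function just constructed one half of the sum of the squares of the other variables. Extend the vectors by zeros and the matrices $B_k$ by an identity block.

Since $s_k$ is supported in the first two coordinates, both $G$ and $D^+$ leave this coordinate plane invariant and act on it as they do for $n=2$. The PCG iterates stay in the plane, and the updates are those above. The first two components of any step satisfying (1.1) also satisfy (1.1) for the two-dimensional problem. Hence (a) and (b) carry over. Q.E.D.

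The hypothesis on $K$ cannot be dropped. If $K$ is diagonal, then $G=2D$, and each entry of $B_{k+1}$ equals the corresponding entry of $B_k$ or of $M_k$. The matrices then stay near $H_*$ for every $\omega$.

It would not help to require the modulus at all pairs of points rather than only at $x_*$. Suppose that $\omega(t)/t$ is nonincreasing. The Hessian of $f_k$ is bounded by $C\kappa\omega(|\sigma_k|)$ and has Lipschitz constant $C\kappa\omega(|\sigma_k|)/|\sigma_k|$. Its values at $x$ and $z$ therefore differ by at most $C\kappa\omega(\|x-z\|)$. At most two of the supports contain $x$ or $z$, so for small $\kappa$ the function of Theorem 4.4 satisfies $\|H(x)-H(z)\|_F\le\omega(\|x-z\|)$.

We can now combine the two theorems. Call the method *locally convergent* at $x_*$ if, for all $(x_0,B_0)$ close enough to $(x_*,H_*)$, every run is well defined and converges to $x_*$ or terminates there.

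**COROLLARY 4.5.** *Fix a nondiagonal structure $K$ and a number $\ell\ge1$ of PCG iterations. The method is locally convergent at $x_*$ for every $C^2$ function with Hessian structure $K$, $\nabla f(x_*)=0$, $H_*$ nonsingular and (1.2) valid near $x_*$, if and only if $J(\omega,\vartheta)<\infty$. For a constant tolerance $\vartheta\in(0,1)$ and for exact steps, this condition reads*

$$\int_0^1\frac{\omega(t)^2}{t}\,dt<\infty\qquad\text{and}\qquad\int_0^1\frac{\omega(t)^2}{t\log(1/\omega(t))}\,dt<\infty,$$

*respectively.*

*Proof.* The equivalence follows from Theorems 3.2 and 4.4. If $\vartheta$ is a positive constant, then $\mu=\vartheta$ near zero. If $\vartheta=0$, then $\mu=\omega$. Q.E.D.

As an example, let $\omega(t)=(\log1/t)^{-1/2}(\log\log1/t)^{-p}$ for small $t$. With a constant positive tolerance, local convergence is guaranteed exactly when $p>1/2$. With exact steps, or with $\vartheta(t)=\min\{\theta,t\}$, it is guaranteed exactly when $p>0$. For $0<p\le1/2$, therefore, the accuracy of the steps decides whether local convergence can fail, whereas the number of PCG iterations in the update has no effect on the criterion.

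## References

1. NGUYEN THAI AN, "Secant acceleration of DC iterations," arXiv:2612.00895, 2026.

2. O. AXELSSON, "Solution of linear systems of equations: iterative methods," *Sparse Matrix Techniques* (V. A. Barker, ed.), Lecture Notes in Math., vol. 572, Springer-Verlag, pp. 1–51.

3. C. G. BROYDEN, J. E. DENNIS, JR. & J. J. MORÉ, "On the local and superlinear convergence of quasi-Newton methods," *J. Inst. Math. Appl.*, v. 12, 1973, pp. 223–245.

4. R. H. BYRD & J. NOCEDAL, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM J. Numer. Anal.*, v. 26, 1989, pp. 727–739.

5. R. S. DEMBO, S. C. EISENSTAT & T. STEIHAUG, "Inexact Newton methods," *SIAM J. Numer. Anal.*, v. 19, 1982, pp. 400–408.

6. G. E. FORSYTHE & E. G. STRAUS, "On best conditioned matrices," *Proc. Amer. Math. Soc.*, v. 6, 1955, pp. 340–345.

7. R. JIANG & A. MOKHTARI, "Online learning guided quasi-Newton methods with global non-asymptotic convergence," arXiv:2410.02626, 2024.

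8. E. S. MARWIL, *Exploiting Sparsity in Newton-Like Methods*, Ph.D. Thesis, Cornell University, 1978.

9. W. F. MASCARENHAS, "The divergence of the BFGS and Gauss Newton methods," arXiv:1309.7922, 2013.

10. T. S. MOTZKIN & E. G. STRAUS, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, v. 17, 1965, pp. 533–540.

11. T. STEIHAUG, "On the sparse and symmetric least-change secant update," *Math. Comp.*, v. 42, 1984, pp. 521–533.

12. T. STEIHAUG, "Local and superlinear convergence for truncated iterated projections methods," *Math. Programming*, v. 27, 1983, pp. 176–190.

13. P. L. TOINT, "On sparse and symmetric matrix updating subject to a linear equation," *Math. Comp.*, v. 31, 1977, pp. 954–961.
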